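# Distributed Finite-time Differentiator Under Handover of the Leader's Signal: Divergence for Four or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed finite-time differentiator (DFD) recovers a leader's signal and its derivatives exactly, provided that one agent measures the signal. This paper asks whether that agent must always be the same one. The follower graph is fixed and strongly connected, and one link to the leader, of fixed weight, may be handed to any agent. On every such graph with at least four agents, for every differentiation order and all gains, there are handover schedules and initial errors for which all estimation errors diverge, even with a constant leader. No dwell time prevents this. The number four is sharp: on the complete graph of two or three agents with equal and sufficiently strong links, the first-order DFD can be tuned to converge in finite time under every schedule.

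## I. Introduction

A differentiator reconstructs the derivatives of a measured signal $f(t)$. Levant's sliding-mode differentiators do so exactly and in finite time when a bound on the next derivative is known [1], [2].

Chen, Du and Li [3] introduced a networked version of the first-order differentiator, the DFD. Each agent transmits one scalar, and one agent with access to $f$ suffices on a strongly connected digraph. Versions of arbitrary order were given in [4] and, for undirected graphs with noise and sampling, in [5]. A Lyapunov framework for arbitrary order was developed in [6]. In these results the informed agents are fixed.

When a sensor network follows a moving target, the informed agent changes. There are good reasons to expect this to be harmless. Linear distributed observers can be tuned for switching connected undirected graphs [7]. First-order finite-time protocols work on switching digraphs that always have a spanning tree [8], [9]. A finite family of stable linear systems remains stable under a long enough dwell time [10]. Higher-order consensus can lose stability as a network grows [11], but that result concerns gains that are not retuned.

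This paper makes two contributions.

Firstly, handover can destroy the DFD whatever its gains. On every strongly connected digraph with $n\ge4$ agents, a suitable schedule makes all agents nearly agree on estimates that run away from the true ones (Theorem 1). The intervals between handovers even tend to infinity. Replacing the fractional powers by other continuous injection terms, under mild conditions, does not restore convergence (Theorem 2).

Secondly, four cannot be replaced by three. For $n\in\{2,3\}$, the first-order DFD on a complete graph with equal and sufficiently strong links tolerates every schedule when suitably tuned (Theorem 3).

The proofs draw on classical tools: the chattering lemma [13], flat parametrization [14], weak limits of fast motions [16], and the passage from contraction to finite-time stability by homogeneity [17].

*Notations.*

1. $\lfloor x\rceil^a=|x|^a\operatorname{sgn}x$. The set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}0=[-1,1]$. Scalar functions act on vectors componentwise.
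2. $|\cdot|$ is the Euclidean norm, $\chi_i$ is the $i$-th unit vector, and $\mathbf 1=[1,\dots,1]^T$.
3. $P=I-\mathbf 1\mathbf 1^T/n$. The largest and smallest entries of $x$ are $\max x$ and $\min x$.
4. $\operatorname{co}$ denotes the convex hull, and $1_E$ is the indicator of $E$.

## II. Preliminaries

### A. Graph theory

The followers are indexed by $\Gamma=\{1,\dots,n\}$. The weight $a_{ij}\ge0$ is positive when agent $i$ receives from agent $j$. The Laplacian is given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. For the complete graph with all weights equal to $a$, one has $L=naP$.

If $\zeta\perp\mathbf 1$, then $\zeta=P(\zeta-\mathbf 1\max\zeta)$, and therefore
$$|\zeta|\le\sum_i(\max\zeta-\zeta_i)=n\max\zeta. \tag{1}$$

### B. Two known lemmas

**Lemma 1** (see [18]). If the graph is strongly connected, then $L$ has rank $n-1$, and $w^TL=0$ for a vector $w$ with positive entries.

**Lemma 2** (chattering lemma [13]). Consider $\dot X=F_0(X)+F_1(X)s$, with $F_0,F_1$ smooth on an open set, and let $\mathcal S$ be a finite set of control values. On a compact interval, every solution with a continuous control in $\operatorname{co}\mathcal S$ is a uniform limit of solutions with the same initial value and piecewise constant controls in $\mathcal S$.

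## III. Motivations

**Definition 1 (Handover schedule).** A handover schedule is a piecewise constant map $\sigma:[0,\infty)\to\Gamma$ with finitely many jumps on bounded intervals. At time $t$, only agent $\sigma(t)$ measures $f$, and it does so with a fixed weight $b>0$.

**Definition 2 (Tolerance of handover).** A DFD tolerates handover if its errors vanish after a finite time, for every schedule, every admissible leader and every solution.

The connectivity assumption of [3] thus holds at every instant, and no measurement is lost or corrupted.

The following count explains the obstruction and is made rigorous in Section IV. The highest derivative estimate of each agent integrates the *sign* of a local disagreement. Suppose that all agents overestimate $f$ by nearly the same amount, with one agent slightly above the rest. The highest agent and the informed agent see a positive disagreement and correct downwards. Every other agent sees a tiny negative disagreement and corrects upwards at full strength.

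If the two roles rotate independently, each agent corrects in the wrong direction for a fraction $(1-1/n)^2$ of the time. The net drift is proportional to
$$c_n=2\Big(1-\frac1n\Big)^2-1=\frac{n^2-4n+2}{n^2}.$$
For $n\ge2$, this number is positive exactly when $n\ge4$.

## IV. Divergence for four or more agents

### A. Problem statement

**Assumption 1.** The follower graph is fixed and strongly connected.

In the DFD of order $m\ge1$, agent $i$ estimates $f^{(\mu)}$ by $\hat p_{i,\mu}$, where
$$\dot{\hat p}_{i,\mu}=\hat p_{i,\mu+1}-k_\mu\lfloor y_i\rceil^{\frac{m-\mu}{m+1}},\qquad \mu=0,\dots,m,\qquad \hat p_{i,m+1}:=0,$$
$$y_i=\sum_j a_{ij}(\hat p_{i,0}-\hat p_{j,0})+b\,1_{\{\sigma=i\}}(\hat p_{i,0}-f).$$
All gains $k_\mu$ are positive. For constant $\sigma$, this is the algorithm of [3] when $m=1$, and that of [5], [6] in general. The gains $k_1,k_2$ of [3] are called $k_0,k_1$ here.

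Let $x_\mu\in\mathbb R^n$ collect the errors $\hat p_{i,\mu}-f^{(\mu)}$. Then
$$
\begin{aligned}
\dot x_\mu&=x_{\mu+1}-\phi_\mu(y),\qquad 0\le\mu<m,\\
\dot x_m&\in-k_m\operatorname{Sgn}(y)-\phi_m(y)+d,\\
y&=Lx_0+b\,x_{0,\sigma}\chi_\sigma,
\end{aligned}\tag{2}
$$
where $d=-f^{(m+1)}\mathbf 1$ and
$$\phi_\mu(y)=k_\mu\lfloor y\rceil^{\frac{m-\mu}{m+1}}\quad(\mu<m),\qquad \phi_m=0. \tag{3}$$
Solutions are understood in the sense of Filippov [12]. The relative-position DFD and the consensus controller of [3] have the same error system with $m=1$ and a different $d$, so the results cover them too.

The construction needs only the following properties of (3).

**Assumption 2.** Each $\phi_\mu$ is continuous, vanishes at $0$, and is $C^\infty$ on $(0,\infty)$. Moreover, $\phi_0>0$ on $(0,\infty)$.

Throughout this section, Assumptions 1 and 2 hold, $n\ge4$ and $d=0$.

### B. The averaged system

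Write $\Pi x=(g,x_1,\dots,x_m)$, where $g=\mathbf 1^Tx_0/n$. Let
$$\mathcal S=\{-1,1\}^n\setminus\{\mathbf 1,-\mathbf 1\}.$$
For $X=(g,x_1,\dots,x_m)$ with $g>0$, define
$$p(X)=\frac{\mathbf 1}{n}+\frac{Px_1}{\phi_0(bg)}.$$
The entry $p_i$ will be the fraction of time during which agent $i$ is informed. Consider the control system $\dot X=F(X,s)$ given by
$$
\begin{aligned}
\dot g&=\big(\mathbf 1^Tx_1-\phi_0(bg)\big)/n,\\
\dot x_\mu&=x_{\mu+1}-\phi_\mu(bg)\,p,\qquad 1\le\mu<m,\\
\dot x_m&=-k_m\big(p+\operatorname{diag}(\mathbf 1-p)s\big)-\phi_m(bg)\,p .
\end{aligned}\tag{4}
$$
The control $s\in\mathcal S$ will be the sign pattern of $Lx_0$.

Given a smooth function $g^*>0$ on $[1,2]$, put
$$\xi_0=g^*,\qquad \xi_{\mu+1}=\dot\xi_\mu+\frac{\phi_\mu(bg^*)}{n}\quad(0\le\mu\le m),\qquad X^*=(g^*,\xi_1\mathbf 1,\dots,\xi_m\mathbf 1). \tag{5}$$
Call $g^*$ *admissible* if $|\xi_{m+1}|<c_nk_m$ on $[1,2]$.

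Fix an admissible $g^*$. Fix also any $r>0$ so small that $g>0$ and $p_i\ge1/(2n)$ on the tube
$$\{X:\ |X-X^*(t)|\le r\ \text{ for some } t\in[1,2]\}.$$

**Lemma 3.** There is $r_0\in(0,r/2)$ with the following property. If $|X^0-X^*(1)|\le r_0$, then some piecewise constant $s:[1,2]\to\mathcal S$ yields a solution of (4) with
$$X(1)=X^0,\qquad |X-X^*|\le r/2\ \text{ on }[1,2],\qquad |X(2)-X^*(2)|\le r_0/2 .$$

**Proof:** The curve $X^*$ solves (4) with $p=\mathbf 1/n$ and
$$s^*=-\frac{1+n\xi_{m+1}/k_m}{n-1}\,\mathbf 1 .$$
Admissibility gives $|s_i^*|<1-2/n$.

The set $\mathcal S$ is symmetric and contains the basis $\{\mathbf 1-2\chi_i\}$, whose mean is $(1-2/n)\mathbf 1$. Hence $0$ is interior to $\operatorname{co}\mathcal S$, and $\pm(1-2/n)\mathbf 1\in\operatorname{co}\mathcal S$. It follows that $s^*$ stays in a compact subset of the interior of $\operatorname{co}\mathcal S$.

Next take smooth functions $g$ near $g^*$ and $q\perp\mathbf 1$ near $0$. Define
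$$x_0=g\mathbf 1,\qquad x_{\mu+1}=\dot x_\mu+\phi_\mu(bg)(\mathbf 1/n+q),\qquad 0\le\mu\le m .$$
Then $X=(g,x_1,\dots,x_m)$ has $p(X)=\mathbf 1/n+q$. It solves (4) with the control determined by
$$x_{m+1}=-k_m\big(p+\operatorname{diag}(\mathbf 1-p)s\big).$$
By induction, for $\mu\ge1$,
$$x_\mu=g^{(\mu)}\mathbf 1+\phi_0(bg)\,q^{(\mu-1)}+\Psi_\mu,$$
where $\Psi_\mu$ is a smooth function of $g,\dots,g^{(\mu-1)}$ and $q,\dots,q^{(\mu-2)}$. Since $\mathbb R^n=\mathbb R\mathbf 1\oplus\mathbf 1^\perp$, the state $X$ and the jet $(g,\dots,g^{(m)},q,\dots,q^{(m-1)})$ determine each other smoothly.

Add Hermite interpolation polynomials to $(g^*,0)$ so that the jet at $t=1$ corresponds to $X^0$ and the jet at $t=2$ is unchanged. These polynomials tend to zero in $C^{m+1}$ as $X^0\to X^*(1)$. For small $r_0$, the resulting solution therefore stays within $r/4$ of $X^*$, ends at $X^*(2)$, and has its control in $\operatorname{co}\mathcal S$. Lemma 2 completes the proof. ∎

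### C. Realization by handover

**Lemma 4.** There is $C>0$ such that the following holds for every sufficiently large integer $N$. Put $h=1/N$ and
$$K(t)=\{x:\ |\Pi x-X^*(t)|\le r_0,\ \ |Px_0|\le Ch\}.$$
For every $x(1)\in K(1)$, there are a schedule that jumps only at multiples of $h$ and a solution of (2) such that
$$x(2)\in K(2),\qquad |\Pi x-X^*|\le r\ \text{ and }\ |Px_0|\le r\ \text{ on }[1,2].$$

**Proof:** Let $0<U_-\le\phi_0(bg)\le U_+$ on the tube, and take $C=16nU_+$. Suppose that for infinitely many $N$ the assertion fails for some initial state. Along a subsequence, the projections $\Pi x(1)$ of these states converge to some $X^0$. Let $s$ and $X$ be given by Lemma 3. All limits below are taken along this subsequence.

*The first step is to define the schedule.* Each pattern $s\in\mathcal S$ has entries of both signs, so some vector in $w^\perp$ has exactly these signs. By Lemma 1, there is $\omega_s\perp\mathbf 1$ with $\operatorname{sgn}(L\omega_s)=s$.

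Let $\mathcal D$ consist of $1$, $2$ and the jump times of $s$. Put
$$\gamma(t)=\operatorname{dist}(t,\mathcal D)\,\omega_{s(t)},\qquad \zeta=Px_0-\sqrt h\,\gamma .$$
The function $\gamma$ is Lipschitz and vanishes at $t=1,2$. At each grid time $t_k$, choose $\sigma$ to be an index of a largest entry of $\zeta(t_k)$, and keep it for one step.

Follow any resulting solution until the first time $T$ at which $t=2$, or $|\Pi x-X^*|=r$, or $|\zeta|=2Ch$.

*The second step is to bound $\zeta$.* On $[1,T]$ one has $Px_0=O(\sqrt h)$. Hence, uniformly,
$$y=bg\chi_\sigma+o(1),\qquad \phi_\mu(y)=\phi_\mu(bg)\chi_\sigma+o(1). \tag{6}$$
With $p=p(\Pi x)$, this gives
$$\dot\zeta=\phi_0(bg)(p-\chi_\sigma)+o(1). \tag{7}$$
Since $p$ is a probability vector, $|p-\chi_\sigma|\le\sqrt2$. Thus $|\dot\zeta|\le2U_+$ for large $N$.

During the step that starts at $t_k$, the choice of $\sigma$ and (1) give
$$\zeta(t_k)^T(p-\chi_\sigma)=-\sum_ip_i\big(\max\zeta(t_k)-\zeta_i(t_k)\big)\le-\frac{|\zeta(t_k)|}{2n}.$$
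Because $|\zeta(t)-\zeta(t_k)|\le2U_+h$, it follows that
$$\zeta^T(p-\chi_\sigma)\le-\frac{|\zeta|}{2n}+4U_+h .$$
Whenever $|\zeta|\ge Ch$, equation (7) now yields
$$\frac{d}{dt}|\zeta|\le-\frac{U_-}{4n}+o(1)<0 .$$
Therefore $|\zeta|\le Ch$ on $[1,T]$.

*The third step is to pass to the limit.* One has $Lx_0=\sqrt h\,\big(L\gamma+O(\sqrt h)\big)$. Outside a set of times of measure $O(\sqrt h)$, it follows that $\operatorname{sgn}y_i=s_i$ for $i\ne\sigma$. Also $y_\sigma>0$ by (6). Outside that set, therefore,
$$\operatorname{sgn}y=\chi_\sigma+\operatorname{diag}(\mathbf 1-\chi_\sigma)s .$$
Together with (6), this shows that $Z=\Pi x$ satisfies
$$\dot Z=F(Z,s)+G(g,s)\big(\chi_\sigma-p(Z)\big)+e_N,\qquad \|e_N\|_{L^1[1,T]}\to0 .$$
The blocks of $G$ are $0$, then $-\phi_\mu(bg)I$ for $1\le\mu<m$, and finally $-k_m\operatorname{diag}(\mathbf 1-s)-\phi_m(bg)I$.

By (7), the middle term equals $-G\dot\zeta/\phi_0(bg)+o(1)$. Integrate it by parts on each of the finitely many intervals where $s$ is constant. Since $g$ is Lipschitz uniformly in $N$ and $|\zeta|\le Ch$, its integral over $[1,t]$ tends to zero uniformly in $t\le T$.

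Gronwall's inequality gives $Z-X\to0$ uniformly on $[1,T]$. Hence $T=2$ for large $N$. Moreover $|Z(2)-X^*(2)|\le r_0$ and $|Px_0(2)|=|\zeta(2)|\le Ch$. The assertion thus holds for the chosen initial states, a contradiction. ∎

### D. Divergence for all gains

For $\lambda>0$, let $\Lambda_\lambda$ multiply $x_\mu$ by $\lambda^{m+1-\mu}$.

**Theorem 1.** Consider the DFD (2)–(3) under Assumption 1, with $n\ge4$, any order $m\ge1$, any positive gains, and $d=0$. Let $0<c<c_n$. Then there are positive constants $A_0,\dots,A_m$, with $A_m=ck_m$, that have the following property.

For every $\epsilon>0$, there are $h_0>0$ and a nonempty open set $\mathcal O$ such that, for every $\lambda>0$ and every $x(0)\in\Lambda_\lambda\mathcal O$, some handover schedule admits a solution with
$$\big|x_{\mu,i}(t)-A_\mu(t+\lambda)^{m+1-\mu}\big|\le\epsilon\,(t+\lambda)^{m+1-\mu} \tag{8}$$
for all $t\ge0$, $i\in\Gamma$ and $0\le\mu\le m$. The interval of constancy of this schedule that contains $t$ has length at least $h_0(t+\lambda)$.

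In particular, no gains make the DFD tolerate handover, even if a minimum dwell time is imposed.

**Proof:** Take $g^*=A_0t^{m+1}$. Then (5) gives $\xi_\mu=A_\mu t^{m+1-\mu}$ for $\mu\le m$ and $\xi_{m+1}=A_m$, where
$$A_{\mu+1}=(m+1-\mu)A_\mu+\frac{k_\mu}{n}(bA_0)^{\frac{m-\mu}{m+1}},\qquad 0\le\mu<m. \tag{9}$$
As $A_0$ increases from $0$ to $\infty$, so does $A_m$, continuously. Choose $A_0$ so that $A_m=ck_m$. Then $g^*$ is admissible.

Apply Lemma 4 with $r\le\epsilon/2$ and one fixed large $N$. Let $\mathcal O$ be the interior of $K(1)$.

If $x(t)$ solves (2)–(3) with schedule $\sigma(t)$, then $\Lambda_\lambda x(t/\lambda)$ solves it with schedule $\sigma(t/\lambda)$. The map $\Lambda_{1/2}$ shrinks every coordinate and sends $X^*(2)$ to $X^*(1)$. Hence
$$\Lambda_{1/2}K(2)\subset K(1).$$
Lemma 4 can therefore be applied successively, after rescaling, on all intervals $[2^j,2^{j+1}]$. On the $j$-th interval, the steps have length $2^j/N\ge t/(2N)$, and
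$$|x_{\mu,i}(t)-A_\mu t^{m+1-\mu}|\le2r\,2^{j(m+1-\mu)}\le\epsilon\,t^{m+1-\mu}.$$
Rescale by $\lambda$ and shift the initial time to $0$. This proves the theorem with $h_0=1/(2N)$. ∎

**Remark 1.** Small $\lambda$ gives divergence from arbitrarily small initial errors. Large $\lambda$ gives divergence with an arbitrarily long dwell time, from proportionally larger errors. If each fixed configuration converges in finite time, this trade-off is unavoidable, because a small enough error vanishes before the first handover.

**Remark 2.** By (8), the disagreement between agents is an arbitrarily small fraction of their common error. The highest derivative error grows at a rate close to $ck_m$, so a larger relay gain permits faster divergence. No solution has $|\dot x_{m,i}|>k_m$, and $c_n\to1$. Thus the rate is asymptotically the largest possible as $n\to\infty$.

The failure does not depend on the exponents in (3).

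**Theorem 2.** Consider (2) under Assumptions 1 and 2, with $n\ge4$, $k_m>0$ and $d=0$. For every sufficiently small $g_0>0$ and every $\epsilon>0$, some schedule with a positive dwell time admits a solution such that, for all $t\ge0$ and all $i$,
$$|x_{0,i}(t)-g_0|\le\epsilon,\qquad |x_{1,i}(t)-\phi_0(bg_0)/n|\le\epsilon .$$

**Proof:** For $g^*\equiv g_0$, the curve $X^*$ is constant and $\xi_{m+1}=\phi_m(bg_0)/n$. Hence $g^*$ is admissible for small $g_0$. Now $K(2)=K(1)$, so Lemma 4 with $r\le\epsilon/2$ can be applied on consecutive unit intervals. ∎

**Remark 3.** Theorem 2 covers, for example, the injection terms of the uniformly convergent differentiator [15]. It makes no claim about algorithms with additional states or with nonlinearities applied separately to each edge.

## V. Convergence for two or three agents

For $n\in\{2,3\}$, the inequality $c_n<0$ only excludes the particular motion constructed above. The next theorem excludes all others on a complete graph.

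**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m=1$, $n\in\{2,3\}$, $a_{ij}=a$ for all $i\ne j$, and $|d_i(t)|\le l$. Suppose that
$$a\ge\frac{b}{\varepsilon_0},\qquad k_1\ge\frac{l}{\varepsilon_0},\qquad k_0^2\ge\frac{k_1}{\varepsilon_0b}. \tag{10}$$
Then the origin of (2)–(3) is globally finite-time stable, uniformly over all measurable $\sigma$ and $d$.

**Proof:** Put
$$\varepsilon=\frac{k_1}{bk_0^2},\qquad \delta=\frac{b}{na},\qquad z=\frac{x_1}{k_1},\qquad v=\frac{bk_0^2}{k_1^2}\,x_0=\beta\mathbf 1+\delta\eta,$$
where $\beta\in\mathbb R$ and $\eta\perp\mathbf 1$. The system becomes
$$
\begin{gathered}
\varepsilon\dot v=z-u,\qquad \dot z=-s+d/k_1,\\
Y=\eta+v_\sigma\chi_\sigma,\qquad u=\lfloor Y\rceil^{1/2},\qquad s\in\operatorname{Sgn}Y .
\end{gathered}\tag{11}
$$
Let $\varrho=\max\{|z|,|\beta|^{1/2},|\eta|^{1/2}\}$. It suffices to prove the following.

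*Claim.* There is $\varepsilon_0\in(0,1/2)$ such that, if $\varepsilon,\delta,l/k_1\le\varepsilon_0$, no solution on an interval $[t_0,0]$ satisfies
$$\varrho\le1\ \text{ on }[t_0,0],\qquad \varrho(0)\ge\tfrac12,\qquad \min\{1/|t_0|,\ \varrho(t_0)\}\le\varepsilon_0 .$$

Indeed, the rescaling $(\lambda z,\lambda^2v)(t/\lambda)$ preserves the class of solutions. The Claim then shows that $\varrho(0)\le\varepsilon_0\lambda$ implies $\varrho\le\lambda$ for all later times. It also shows that $\varrho\le\lambda$ on $[t,\infty)$ implies $\varrho\le\lambda/2$ on $[t+\lambda/\varepsilon_0,\infty)$. Hence the origin is stable and is reached by time $2\varrho(0)/\varepsilon_0^2$.

Suppose the Claim is false. Then there is a sequence of such solutions with $\varepsilon,\delta,l/k_1\to0$, and with either $t_0\to-\infty$ or $\varrho(t_0)\to0$. In the second case, extend each state as a constant to $t\le t_0$. On every compact subinterval of $(-\infty,0]$ one then has
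$$\varepsilon\dot v=z-u+o(1),$$
and (11) holds exactly wherever $\varrho$ is bounded away from zero.

Along a subsequence, $z$ converges locally uniformly to a bounded function $\bar z$ with $|\dot{\bar z}_i|\le1$. Call a function obtained in this way, without the requirement $\varrho(0)\ge1/2$, a *limit path*. By a diagonal argument, a locally uniform limit of backward time shifts of a limit path is again a limit path.

Define
$$Q(z)=\sum_i\lfloor z_i\rceil^2,\qquad V(z)=\mathbf 1^Tz+\max z,\qquad R(z)=\max z-\min z .$$

*The first step locates the fast variables.* Fix $t^0\le0$, and put
$$z^0=\bar z(t^0),\qquad \eta^0=\lfloor z^0\rceil^2,\qquad Q^0=Q(z^0),\qquad \tilde\eta=\eta-P\eta^0 .$$
"Near $t^0$" means on a fixed neighborhood of $t^0$ in $(-\infty,0]$, for all late members of the sequence. The following statements hold.

- (a) If $Q^0>0$, then $\beta\ge Q^0/(2n)$ near $t^0$.
- (b) If $Q^0=0$, then for each $\kappa>0$ one has $|\beta|+|\eta-\eta^0|\le\kappa$ near $t^0$.

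Both use one elementary fact. A uniformly bounded function that decreases at rate at least $c/\varepsilon$ above some level is at or below that level after a time $O(\varepsilon)$. Here and below, $c>0$ denotes a constant independent of the sequence index.

For (a), let
$$W=\beta+\delta\min\tilde\eta=\min(v-\delta P\eta^0).$$
If $W<Q^0/(2n)$ and $i$ attains the minimum, then $\tilde\eta_i\le0$ and
$$Y_i\le\eta_i+\max\{v_i,0\}\le\eta_i^0-\frac{Q^0}{2n}+O(\delta).$$
Thus $\varepsilon\dot W=z_i-u_i+o(1)\ge c$ near $t^0$. It follows that $\beta\ge W\ge Q^0/(2n)$ near $t^0$.

For (b), note that $Y=\eta^0+\tilde\eta+v_\sigma\chi_\sigma$. Fix $\kappa'>0$, suppose that $\beta\ge\kappa'$, and let $i$ maximize $\tilde\eta$. Then $v_\sigma\ge\kappa'/2$ and $u_i\ge z_i^0$.

By continuity, there is $r'>0$ such that $\mathbf 1^T(u-z^0)\ge c$ when $|\tilde\eta|\le r'$. When $|\tilde\eta|\ge r'$, inequality (1) gives $u_i-z_i^0\ge c$. Since $u$ is bounded, a small fixed $\alpha>0$ makes
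$$u_i-z_i^0+\frac{\alpha}{n}\mathbf 1^T(u-z^0)$$
uniformly positive in both cases. Hence $W=(1+\alpha)\beta+\delta\max\tilde\eta$ satisfies $\varepsilon\dot W\le-c$ near $t^0$ whenever $\beta\ge\kappa'$. As $W=(1+\alpha)\beta+O(\delta)$, this gives $\beta\le2\kappa'$ near $t^0$. By symmetry, $|\beta|\le2\kappa'$.

Next,
$$\varepsilon\delta\,\frac{d}{dt}\frac{|\tilde\eta|^2}{2}=-\tilde\eta^T(u-z)+o(1).$$
The continuous function $\tilde\eta^T(\lfloor\eta^0+\tilde\eta\rceil^{1/2}-z^0)$ is positive for $\tilde\eta\ne0$. For small $\kappa'$, the right-hand side above is therefore at most $-c$ near $t^0$ whenever $|\tilde\eta|\ge\kappa/2$. This proves (b).

Statement (b) has two consequences. For the original sequence, $\bar z(0)\ne0$, since otherwise $\varrho(0)\to0$. Also, for every limit path,
$$Q^0=0\ \text{ and }\ z_i^0\ne0\quad\Longrightarrow\quad \dot{\bar z}_i=-\operatorname{sgn}z_i^0\ \text{ on a neighborhood of }t^0. \tag{12}$$

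*The second step shows that, almost everywhere on $\{Q(\bar z)>0\}$,*
$$\frac{d}{dt}V(\bar z)\le0,\qquad\text{and equality implies}\quad \frac{d}{dt}R(\bar z)=-2. \tag{13}$$

Work on a compact interval in this set. By (a), $c\le\beta\le1$ there, and $v_\sigma=\beta+O(\delta)>0$.

Let $j(t)$ be the first index maximizing $\eta$, except that $j=\sigma$ when $\eta=0$. Then $Y_j>0$. Let $E$ be the set of times at which $Y_i\le0$ for all $i\ne j$. Counting signs gives
$$\mathbf 1^Ts\ge4-n-2\cdot1_E. \tag{14}$$
Furthermore, for every $i$,
$$s_i\ge\frac{2(u_i-u_j)}{\sqrt{v_\sigma}}+2\cdot1_E-1+2\cdot1_{\{j=i\}\setminus E}. \tag{15}$$
For $i=j$, both sides of (15) equal $1$. For $i\ne j$, there are three cases.

- **Case 1:** On $E$, the identity $\mathbf 1^TY=v_\sigma$ gives $u_j\ge\sqrt{v_\sigma}$, while $u_i\le0$. The right-hand side is at most $-1$.
- **Case 2:** Off $E$ with $Y_i\le0$, one has $u_i<u_j$. The right-hand side is again at most $-1$.
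- **Case 3:** If $Y_i>0$, then $s_i=1$. Since $Y_i\le Y_j+v_\sigma$, one has $u_i-u_j\le\sqrt{v_\sigma}$, so the right-hand side is at most $1$.

Pass to a subsequence and denote weak-$*$ limits in $L^\infty$ by $\langle\cdot\rangle$. Then $\dot{\bar z}=-\langle s\rangle$. Put
$$\tau=\langle1_E\rangle,\qquad \theta_k=\langle1_{\{j=k\}}\rangle,\qquad \nu_k=\langle1_{\{j=k\}\setminus E}\rangle .$$
These satisfy $0\le\nu_k\le\theta_k$ and $\tau+\sum_k\nu_k=1$.

By (11), almost everywhere,
$$\varepsilon\delta\,\frac{d}{dt}(\max\eta-\eta_i)=(u_i-u_j)-(z_i-z_j).$$
Multiply by $\beta^{-1/2}$ and a smooth test function, and integrate by parts. The left-hand side contributes $O(\delta)$, because $\eta$ is bounded and $\dot\beta=O(1/\varepsilon)$. Therefore
$$\Big\langle\frac{u_i-u_j}{\sqrt{v_\sigma}}\Big\rangle=\sum_k\Big\langle\frac{1_{\{j=k\}}}{\sqrt\beta}\Big\rangle(\bar z_i-\bar z_k).$$
Since $\beta\le1$, at times when $\bar z_i=\max\bar z$ this quantity is at least
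$$D:=\sum_k\theta_k(\max\bar z-\bar z_k)\ge0 .$$
For almost every time and every maximizing index $i$, inequalities (14) and (15) now give
$$\langle s_i\rangle\ge2D+2\tau-1+2\nu_i, \tag{16}$$
$$-\frac{d}{dt}V(\bar z)=\langle s_i\rangle+\mathbf 1^T\langle s\rangle\ge(3-n)+2D+2\nu_i\ge0. \tag{17}$$

Suppose that the derivative vanishes. Then $n=3$, $D=0$, and $\nu_i=0$ for every maximizing $i$. For the other indices, $D=0$ forces $\nu_k=\theta_k=0$. Hence $\tau=1$, and (16) gives $\langle s_i\rangle=1$.

By (17), $\mathbf 1^T\langle s\rangle=-1$, so the other two entries of $\langle s\rangle$ equal $-1$. The largest entry of $\bar z$ is thus unique and falls at unit speed, while the others rise at unit speed. This proves (13). By symmetry, (13) also holds on $\{Q(\bar z)<0\}$ with $V(-\bar z)$ in place of $V(\bar z)$.

*The third step joins the two regions.* Define
$$M(t)=\begin{cases}V(\bar z(t)),&Q(\bar z(t))\ge0,\\ V(-\bar z(t)),&Q(\bar z(t))<0.\end{cases}$$
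Clearly $M\le4|\bar z|$. Also $M>0$ when $\bar z\ne0$. To see this, let $Q(z)\ge0$, $z\ne0$, and order the entries decreasingly, so that $z_1>0$.

- If $n=2$, or if $n=3$ and $z_2\ge0$, then $\mathbf 1^Tz\ge0$, so $V(z)\ge z_1$.
- If $n=3$ and $z_2<0$, then $|z_2|+|z_3|\le\sqrt2\,z_1$, so $V(z)\ge(2-\sqrt2)z_1$.

By the second step, $M$ is locally nonincreasing where $Q(\bar z)\ne0$. Consider a time $t^0$ with $Q^0=0$ and $z^0\ne0$, and order the entries of $z^0$ decreasingly.

Suppose first that $n=3$ and $z_2^0>0$. Then $z_3^0=-\sqrt{(z_1^0)^2+(z_2^0)^2}$. By (12), $\frac{d}{dt}Q(\bar z)=-2\cdot\mathbf 1^T\bar z<0$ around $t^0$. So $M$ passes from $V(\bar z)$ to $V(-\bar z)$. This jump is downward, because
$$V(z^0)-V(-z^0)=3z_1^0+2z_2^0-3\sqrt{(z_1^0)^2+(z_2^0)^2}>0 .$$
The case $n=3$, $z_2^0<0$ is symmetric.

In the remaining cases, $z^0$ is a positive multiple of $(1,0,-1)$ or $(1,-1)$. Then $V(z^0)=V(-z^0)$. By (12) and $|\dot{\bar z}_i|\le1$, both $V(\bar z)$ and $V(-\bar z)$ are nonincreasing around $t^0$.

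In every case, $M(t')\ge M(t^0)\ge M(t'')$ for nearby $t'<t^0<t''$. Hence $M$ is nonincreasing on each interval on which $\bar z\ne0$. For the original limit path, $M(0)>0$, and so $|\bar z|\ge M(0)/4$ on $(-\infty,0]$. Moreover $M$ has a finite limit $M_\infty$ as $t\to-\infty$.

*The last step is an invariance argument.* Let $\hat z$ be a locally uniform limit of shifts $\bar z(\cdot-T_k)$ with $T_k\to\infty$. It is a bounded limit path on $(-\infty,0]$ that never vanishes.

On the open set where $Q(\hat z)\ne0$, its function $M$ equals $M_\infty$. There (13) gives $\frac{d}{dt}R(\hat z)=-2$ almost everywhere. Where $Q(\hat z)=0$, the largest entry is positive and the smallest is negative, so (12) gives the same equality. Thus $R(\hat z)$ has slope $-2$ on a half-line, which contradicts boundedness. The Claim follows. ∎

**Remark 4.** Theorems 1 and 3 give an exact answer on complete graphs with equal weights $a\ge b/\varepsilon_0$ and $n\ge2$. The first-order DFD can be tuned to tolerate handover if and only if $n\le3$. The threshold appears once as the sign of $c_n$ and once as the term $3-n$ in (17). The proof does not provide a numerical value of $\varepsilon_0$.

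## VI. A numerical example

Take the gains used in the differentiator simulations of [3], namely $k_0=5$ and $k_1=4$. Take $b=1$, $f\equiv0$, and any strongly connected graph on four agents. Then $c_4=1/8$, and (9) reads
$$A_1=2A_0+\tfrac54\sqrt{A_0}.$$
The choice $A_0=1/16$ gives $A_1=7/16$, which is below $c_4k_1=1/2$. By Theorem 1, there are initial errors and a schedule for which all four agents report
$$\hat p_{i,0}\approx\frac{(t+\lambda)^2}{16},\qquad \hat p_{i,1}\approx\frac{7(t+\lambda)}{16},$$
to any prescribed relative accuracy and for all $t\ge0$. The target is at rest throughout, and at every instant one agent measures it without error.

## VII. Conclusion

For the DFD, having an informed agent at every instant is not enough. On every strongly connected digraph with at least four agents, handover can make the differentiator of any order diverge, whatever the gains and the dwell time. With two or three agents on a complete graph with equal and sufficiently strong links, the first-order differentiator can be tuned to tolerate every handover.

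Other graphs and higher orders with $n\le3$ are not classified here. The diverging schedules depend on the initial error, and whether a fixed periodic schedule can have the same effect is left open.
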